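# Static and Rarely Revised Execution Policies for Demand-Response Contracts under Independent Demand

Claude

*Autonomous unpublished manuscript*

***Abstract*— A utility that holds demand-response contracts can decide period by period how many to exercise, or it can announce a schedule before the season starts. We ask how much the second option costs when demands are independent across periods. The objective is the expected ℓ_β-norm of the residual load plus a nonnegative execution cost.**

**We show that for every 1 ≤ β ≤ ∞ some static schedule costs at most 4/3 times the dynamic optimum, whatever the horizon, the number of contracts and the demand distributions. For peak load (β = ∞) the constant 4/3 is exact, whereas known decoupling inequalities give 2. It remains exact when execution is free, and also when demand is i.i.d. and contracts have a constant price. For peak load we also determine, up to a constant factor, the value of revising the schedule. With at most k ≥ 1 revisions, the worst-case ratio to the dynamic optimum lies between 1 + 1/(228k) and 1 + 1/(k+3). Thus Θ(1/ε) revisions are sufficient, and in the worst case necessary, for a (1+ε)-approximation over any horizon.**

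## I. INTRODUCTION

An interruptible load contract lets a utility curtail a customer a limited number of times. A utility that exercises such contracts dynamically can react to the season as it unfolds. For example, once a high peak has been recorded, it need not spend contracts to prevent a lower one. Customers, however, can prepare for a curtailment only if they know of it in advance. It is therefore useful to know how much the utility loses by publishing a schedule and keeping to it, or by changing it only a few times.

Goyal, Iyengar and Qiu [7] formulate the execution problem with an ℓ_β-norm objective and give a sampling-based dynamic program for it. They show that an even, static split of the contracts is optimal if demand is exchangeable and execution is free. They also remark that a static solution can fail to be optimal without either hypothesis. In this paper, we ask *by how much* it can fail, and how many revisions are needed to recover the loss. We answer both questions for peak load with independent demand.

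The operation of interruptible contracts has been studied under structural price models (see Baldick, Kolos and Tompaidis [1]) and through approximations whose error vanishes as the horizon grows (see Fattahi, Dasu and Ahmadi [6]). Wang, Estes and Richard [10] introduce multistage stochastic programs in which a plan may be revised at most k times in each scenario. They study complexity, formulations and the effect on the objective for general scenario trees. We use their notion of a revision.

The closest earlier bounds come from decoupling and from stochastic probing. In both, a dynamic policy is run on simulated data and its decisions are replayed on the real data. Hitczenko's inequality for maxima of tangent sequences [9] implies that replay at most doubles the expected peak. This gives a factor of 2 for our problem, the best that we know to follow from published results. Gupta, Nagarajan and Singla [8] use replay to bound adaptivity gaps in maximization problems. Bradac, Singla and Zuzic [2] show that the gap is exactly 2 for probing with monotone submodular objectives. Our static bound starts from replay and from an inequality of de la Peña [3], [4]. The mean cost of a replay can be nearly twice the optimum, so the improvement to 4/3 needs a further step, in which the cost of a replay is capped.

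### A. Our contribution

The following results assume independent demands and nonnegative execution costs.

1) For every β ∈ [1, ∞], some static schedule is within a factor min{4/3, 2^{1−1/β}} of the dynamic optimum (Theorem 1). No convexity of costs, boundedness of demand or condition on the number of contracts is needed.

2) For peak load, 4/3 is the exact worst-case ratio. It is approached with free execution and non-identical demands, and also with i.i.d. demand and a constant price per indivisible contract. For general β we determine the worst-case relative loss within a factor of 3 (Theorem 3).

3) For peak load, k revisions achieve the ratio (k+4)/(k+3) (Theorem 2). For each k ≥ 1 there is an instance on which they cannot achieve less than 1 + 1/(228k) (Theorem 4).

We do not determine the exact constants for 1 < β < ∞ or for k ≥ 1, and we analyze revisions only for peak load.

### B. Model, Notation and Assumptions

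An instance has T periods and is described by the following quantities.

- $X_t$: the demand in period $t$.
- $\mathcal A$: a finite nonempty set of feasible schedules $a=(a_1,\dots,a_T)$.
- $h_t(X_t,a_t)\ge 0$: the residual load in period $t$, assumed integrable.
- $G(a)\ge 0$: the execution cost of schedule $a$.

Except in Section IV-C, the $X_t$ are independent. The *contract model* of [7] is the case

$$\mathcal A=\Big\{a\in\mathbb Z_+^T:\sum_t a_t\le S\Big\},\quad h_t(x,a_t)=\alpha_t(x-\Gamma_t-a_t\delta)_+,\quad G(a)=\sum_t g_t(a_t).$$

Here $S$ is the number of contracts, $\delta$ is the reduction per contract, $\Gamma_t$ is the base load and $\alpha_t$ is a penalty weight, which we write inside the norm. Our upper bounds hold for general instances, so they allow restrictions such as a ban on consecutive curtailments. The lower bounds in Theorems 3 and 4 hold in the contract model.

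Write $X_{[t]}=(X_1,\dots,X_t)$. A *policy* is a random schedule $n\in\mathcal A$ in which $n_t$ is a function of $X_{[t-1]}$. Its loads are $L_t=h_t(X_t,n_t)$, and

$$\operatorname{cost}(n)=\mathbb E\big[\|(L_1,\dots,L_T)\|_\beta+G(n)\big].$$

Let $\mathrm{OPT}$ be the least cost of a policy. Let $J(a)$ be the cost of the static policy that always follows $a$.

A policy uses *at most $k$ revisions* if there are plans $p^1,\dots,p^T\in\mathcal A$ with two properties:

- $p^t$ is a function of $X_{[t-1]}$ and agrees with $n$ in periods $1,\dots,t$.
- On each sample path, $p^{t+1}\ne p^t$ for at most $k$ values of $t$.

Let $\mathrm{OPT}_k$ be the least cost of such a policy. In particular, $\mathrm{OPT}_0=\min_a J(a)$. Randomization lowers none of these values, since one can fix the best outcome of the random choices.

## II. PERFORMANCE OF STATIC EXECUTION POLICIES

In this section, we extract a good static schedule from an arbitrary policy $n$. The random variable $J(n)$ is the expected cost of replaying, on a fresh season, the schedule that $n$ produced.

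*Theorem 1:* Suppose the demands are independent and $1\le\beta\le\infty$. For every policy $n$ and every $z>0$,

$$\mathbb E\min\{z,J(n)\}\le \operatorname{cost}(n)+\frac z4. \tag{1}$$

Moreover,

$$\mathrm{OPT}_0\le\min\{4/3,\;2^{1-1/\beta}\}\,\mathrm{OPT}.$$

### A. Replaying a Simulated Season

Inequality (1) justifies the following procedure.

> **Algorithm 1: Best of $m$ replays**
>
> Given a policy $n$, simulate $m$ independent seasons.
>
> **for** $j=1$ **to** $m$: record the schedule $a^{(j)}$ that $n$ produces in season $j$.
>
> **return** the recorded schedule with the least $J(a^{(j)})$.

Suppose $\operatorname{cost}(n)>0$. Taking $z=r\operatorname{cost}(n)$ in (1) gives

$$\mathbb P\big(J(n)\ge r\operatorname{cost}(n)\big)\le \frac1r+\frac14 .$$

Hence each recorded schedule costs less than $(4/3+\epsilon)\operatorname{cost}(n)$ with probability at least $9\epsilon/(16+12\epsilon)$.

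The selection step matters. Let $T=2$, let $X_1$ be Bernoulli($p$) and impossible to reduce, and let $X_2=1$ be removable by a free contract. For peak load, it is optimal to use the contract exactly when $X_1=0$, at cost $p$. The mean cost of replaying this policy is $(2-p)p$.

### B. Analysis of Algorithm

Let $X'$ be an independent copy of $X=X_{[T]}$. Put $L'_t=h_t(X'_t,n_t)$, where $n_t$ is still computed from $X$. Then

$$J(n)=\mathbb E\big[\|L'\|_\beta\mid X\big]+G(n).$$

The first lemma is a form of de la Peña's inequality [3], [4]. We include its short proof.

*Lemma 1:* Let $\psi:[0,\infty)\to[0,1]$ be measurable, and put $\Pi=\prod_t\psi(L_t)$ and $\Pi'=\prod_t\psi(L'_t)$. For every bounded function $U\ge0$ of $X$,

$$\big(\mathbb E\sqrt{U\Pi}\big)^2\le\mathbb E[U\Pi'].$$

*Proof:* Let $q_t(a_t)=\mathbb E\,\psi(h_t(X_t,a_t))$ and $Q=\prod_t q_t(n_t)$, so that $Q=\mathbb E[\Pi'\mid X]$. Almost surely, $\psi(L_t)=0$ whenever $q_t(n_t)=0$. With the convention $0/0=0$, the ratio $\psi(L_t)/q_t(n_t)$ has conditional mean at most 1 given $X_{[t-1]}$. Hence $\mathbb E[\Pi/Q]\le1$. By the Cauchy–Schwarz inequality,

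$$\big(\mathbb E\sqrt{U\Pi}\big)^2\le\mathbb E[UQ]\;\mathbb E[\Pi/Q]\le\mathbb E[U\Pi'].\qquad\blacksquare$$

We will apply Lemma 1 only to load levels below $z$. Above $z$ we use the expected excess

$$e_t(a_t)=\mathbb E\big(h_t(X_t,a_t)-z\big)_+ . \tag{2}$$

Because the cost is capped at $z$, these excesses need to be counted only until the simulated load first exceeds $z$. The next lemma shows that the levels above $z$ then cause no loss.

*Lemma 2:* Let $\beta=\infty$, and let $F$ be the distribution function of $Y=\max_tL_t$. Then

$$\mathbb E\min\{z,J(n)\}\le\operatorname{cost}(n)+\int_0^zF(y)\big(1-F(y)\big)\,dy.$$

*Proof:* Let $Y'=\max_t L'_t$. Let $\tau$ be the first period with $L_t>z$, and set $\tau=\infty$ if there is none. We claim that

$$\min\{z,J(n)\}\le G(n)+\mathbb E\big[\min\{z,\max(Y,Y')\}\mid X\big]+\sum_{t=1}^T\mathbf 1\{t\le\tau\}\,e_t(n_t). \tag{3}$$

If $\tau\le T$, the middle term on the right equals $z$ and the other terms are nonnegative. If $\tau=\infty$, the sum includes all periods, and (3) follows from

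$$Y'\le\min\{z,Y'\}+\sum_t(L'_t-z)_+.$$

We now take expectations in (3). Both $n_t$ and the event $\{t\le\tau\}$ are determined by $X_{[t-1]}$. The last term therefore has mean

$$\mathbb E\sum_{t=1}^T\mathbf 1\{t\le\tau\}(L_t-z)_+\le\mathbb E(Y-z)_+=\int_z^\infty(1-F(y))\,dy,$$

where the inequality holds because only the summand $t=\tau$ can be nonzero.

For the middle term, apply Lemma 1 with $\psi=\mathbf 1_{[0,y]}$ and $U=\Pi$. This gives $\mathbb P(Y\le y,\;Y'\le y)\ge F(y)^2$. The mean of the middle term is thus at most

$$\int_0^z(1-F^2)\,dy=\int_0^z(1-F)\,dy+\int_0^zF(1-F)\,dy.$$

Since $\operatorname{cost}(n)=\mathbb E\,G(n)+\int_0^\infty(1-F)\,dy$, the lemma follows. ∎

**Proof of Theorem 1.** For $\beta=\infty$, (1) follows from Lemma 2 and $F(1-F)\le1/4$. For $\beta=1$, we have $\mathbb EL'_t=\mathbb EL_t$. Hence $\mathbb EJ(n)=\operatorname{cost}(n)$, which gives both assertions.

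For $1<\beta<\infty$, we use the standard representation of the $\ell_\beta$-norm by Fréchet variables (see Falk [5]). Let $\xi_1,\dots,\xi_T$ be i.i.d. and independent of $X$, with $\mathbb P(\xi_t\le x)=\exp(-\kappa x^{-\beta})$ for $x>0$. Choose $\kappa$ so that $\mathbb E\xi_t=1$. For $\ell\in\mathbb R_+^T$,

$$\mathbb P\big(\max_t\ell_t\xi_t\le x\big)=\exp\big(-\kappa x^{-\beta}\|\ell\|_\beta^\beta\big),\qquad\text{so}\qquad\mathbb E\max_t\ell_t\xi_t=\|\ell\|_\beta .$$

Consider the peak-load instance with independent inputs $(X_t,\xi_t)$ and loads $\xi_th_t(X_t,a_t)$. The policy $n$, which ignores $\xi$, has the same cost there as in the original instance. So does every static schedule. Lemmas 1 and 2 do not require the inputs to be scalar, so (1) holds for this $\beta$ too.

If $\mathrm{OPT}_0>0$, apply (1) to an optimal policy with $z=\mathrm{OPT}_0$. Since $J(n)\ge z$ always, we obtain $z\le\mathrm{OPT}+z/4$. This proves the factor $4/3$.

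It remains to prove the factor $2^{1-1/\beta}$ for $1<\beta<\infty$, which is a direct consequence of Lemma 1. Put $\gamma=1/\beta$, $W=\sum_tL_t^\beta$ and $W'=\sum_t(L'_t)^\beta$. Taking $U=1$ and $\psi(x)=e^{-sx^\beta}$ gives

$$1-\mathbb Ee^{-sW'}\le1-\big(\mathbb Ee^{-sW/2}\big)^2\le2\big(1-\mathbb Ee^{-sW/2}\big).$$

The function $w^\gamma$ is a constant multiple of $\int_0^\infty(1-e^{-sw})s^{-1-\gamma}ds$. Integrating over $s$ therefore yields $\mathbb E(W')^\gamma\le2^{1-\gamma}\,\mathbb EW^\gamma$. Hence $\mathrm{OPT}_0\le\mathbb EJ(n)\le2^{1-\gamma}\operatorname{cost}(n)$. ∎

The argument does not depend on the finiteness of $\mathcal A$. With infima in place of minima, Theorem 1 also holds for divisible contracts.

## III. LIMITED REVISIONS FOR PEAK LOAD MINIMIZATION

In this section, $\beta=\infty$ and the utility may revise its schedule.

*Theorem 2:* Suppose the demands are independent and $\beta=\infty$. For every $k\ge0$,

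$$\mathrm{OPT}_k\le\frac{k+4}{k+3}\,\mathrm{OPT}.$$

The proof is by induction on $k$, over all instances at once. Suppose that decisions $a_1,\dots,a_t$ have been taken and the running peak is $y$. The *residual instance* has periods $s=t+1,\dots,T$ and loads $(h_s-y)_+$. Its schedules are the feasible continuations of $a_1,\dots,a_t$. Its execution cost is $G$ of the completed schedule, so it includes costs already incurred. The total cost of a continuation is $y$ plus its cost in the residual instance. If $t=T$, the residual cost is $G(a)$.

By independence, backward induction gives an optimal policy whose decisions depend only on the previous decisions and the running peak. Adding the current plan and the number of remaining revisions to the state does the same for $\mathrm{OPT}_k$. Each step minimizes over finitely many choices whose values are continuous in the running peak. Optimal policies for residual instances therefore exist and can be chosen measurably in $y$.

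### A. A Threshold Rule for Revising

Fix $k\ge1$ and a threshold $z>0$.

> **Algorithm 2: Revise at the first exceedance**
>
> Replace each load $h_t$ by $h_t\mathbf 1\{h_t>z\}$ and solve this relaxed instance by backward induction.
>
> Let $a$ be the schedule that its optimal policy produces when the relaxed running peak stays at zero.
>
> Announce $a$ and follow it until a load exceeds $z$.
>
> Then switch to an optimal policy with at most $k-1$ revisions for the residual instance.

This policy uses at most $k$ revisions. We use it to prove Theorem 2 and make no claim about its running time.

### B. Analysis of Algorithm

Let $\tau$ be the first period with $h_t(X_t,a_t)>z$, and let $f=\mathbb P(\tau=\infty)$. On the event $\{\tau\le T\}$, let $H=h_\tau(X_\tau,a_\tau)$ be the new peak. On the same event, let $D$ and $C$ be the values of $\mathrm{OPT}$ and $\mathrm{OPT}_{k-1}$, respectively, for the residual instance. Define

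$$u=\mathbb E[H-z;\ \tau\le T]+fG(a),\qquad v=\mathbb E[C;\ \tau\le T].$$

*Lemma 3:* We have

$$\mathrm{OPT}_k\le z+u+v\qquad\text{and}\qquad\mathrm{OPT}\ge z(1-f)+u+\mathbb E[D;\ \tau\le T].$$

*Proof:* Algorithm 2 pays at most $z+G(a)$ if $\tau=\infty$. Otherwise its expected cost, given the history up to $\tau$, is $H+C$. This gives the first inequality.

The optimum of the relaxed instance is at most $\mathrm{OPT}$. Its optimal policy follows $a$ through period $\tau$ and pays $G(a)$ if $\tau=\infty$. If $\tau\le T$, then $H>z$, and so

$$\big(h_s\mathbf 1\{h_s>z\}-H\big)_+=(h_s-H)_+.$$

The relaxed and original instances then have the same residual instance. The relaxed optimum therefore equals $fG(a)+\mathbb E[H+D;\ \tau\le T]$, which gives the second inequality. ∎

Next, we show that if a revision is unlikely, then $v$ is a correspondingly small share of $u+v$.

*Lemma 4:* $v\le(1-f)(u+v)$.

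*Proof:* Let $B=G(a)+\sum_te_t(a_t)$, with $e_t$ as in (2). After an exceedance, one option is to keep the schedule $a$. Its residual peak is at most $\sum_{s>\tau}(h_s(X_s,a_s)-z)_+$. Hence $C\le B$ and $v\le(1-f)B$.

On the other hand, independence gives

$$u=\sum_t\mathbb P(\tau\ge t)\,e_t(a_t)+fG(a)\ge fB.$$

Thus $fv\le(1-f)u$. Adding $(1-f)v$ to both sides proves the claim. ∎

**Proof of Theorem 2.** *Base case.* For $k=0$ the claim is contained in Theorem 1.

*Induction step.* Let $K=\mathrm{OPT}_k$, which we may assume is positive. Set

$$\lambda=\frac1{k+3},\qquad z=\frac K{k+4},\qquad\text{so that}\qquad\lambda(K-z)=z.$$

The induction hypothesis for the residual instance gives $D\ge(1-\lambda)C$. Therefore,

$$\begin{aligned}
\mathrm{OPT}&\ge z(1-f)+u+v-\lambda v\\
&\ge z(1-f)+(u+v)\big(1-\lambda(1-f)\big)\\
&\ge z(1-f)+(K-z)\big(1-\lambda(1-f)\big)\\
&=K-z=\frac{k+3}{k+4}\,K.
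\end{aligned}$$

The first and third inequalities use Lemma 3, and the second uses Lemma 4. ∎

## IV. WORST-CASE INSTANCES

The instances in Theorems 3 and 4 belong to the contract model with $\alpha_t=1$, $\Gamma_t=0$ and $g_t(a_t)=c_ta_t$. We call $c_t$ the *price* in period $t$. A period is *covered* if at least one contract is executed in it. Unless stated otherwise, $\delta=1$.

### A. Tightness of the Static Bound

Let $\rho_\beta$ be the supremum of $\mathrm{OPT}_0/\mathrm{OPT}$ over contract instances with independent demand and $\mathrm{OPT}>0$.

*Theorem 3:* For $1\le\beta\le\infty$,

$$1+\frac{2^{1-1/\beta}-1}{3}\le\rho_\beta\le\min\{4/3,\;2^{1-1/\beta}\}.$$

In particular, $\rho_\infty=4/3$. For $\beta=\infty$ the supremum is also $4/3$ within each of the following classes:

i) independent demand and zero execution cost;

ii) i.i.d. demand and the same price in all periods.

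*Proof:* The upper bounds follow from Theorem 1.

For the lower bound on $\rho_\beta$, put $\gamma=1/\beta$. Take $T=2$ and $S=1$. Let $X_1$ be uniform on $\{0,1\}$, let $X_2=1$, and set $c_1=2$ and $c_2=2^\gamma/2$. The schedules $(0,0)$ and $(0,1)$ both cost $(1+2^\gamma)/2$, and $(1,0)$ costs 3. The policy that skips period 1 and covers period 2 exactly when $X_1=0$ costs $\frac34\,2^\gamma$. The ratio is therefore at least $\frac23(1+2^{-\gamma})$, which is the stated bound.

For i), take $S\ge1$ and $T=S+2$. Let $X_1$ be uniform on $\{0,1\}$, and let $X_2=\dots=X_{S+1}=1$. Let $X_T=S$ with probability $1/(2S)$ and $X_T=0$ otherwise. A schedule that leaves a middle period uncovered costs at least 1. The only other schedule costs $\mathbb E\max(X_1,X_T)=1-1/(4S)$.

A dynamic policy can skip period 1. If $X_1=1$, it uses all contracts in period $T$, and the peak is 1. If $X_1=0$, it covers the middle periods, and the expected peak is $1/2$. Hence $\mathrm{OPT}\le3/4$, and the ratio tends to $4/3$ as $S\to\infty$.

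For ii), let the $X_t$ be i.i.d. and uniform on $\{0,1\}$. Take $S=T-1$ and the price $1/(2(T-1))$. Every schedule leaves some number $j\ge1$ of periods uncovered, and so costs at least

$$1-2^{-j}+\frac{T-j}{2(T-1)}.$$

This expression is concave in $j$. It equals 1 at $j=1$ and $1-2^{-T}$ at $j=T$, so $\mathrm{OPT}_0\ge1-2^{-T}$. Now consider the policy that skips period 1, covers all other periods if $X_1=0$, and covers none if $X_1=1$. It costs $3/4$. Letting $T\to\infty$ completes the proof. ∎

### B. Dependence on the Number of Revisions

Each dynamic policy in the preceding proof uses only one revision. To force many revisions, we let demand climb a staircase. At each step the climb fails with a small probability, and it then pays to cover all remaining periods. Every step can thus set the final peak, so the best decision at each step depends on the demand just observed.

*Theorem 4:* For every $k\ge1$ there is a contract instance with independent demand, $\beta=\infty$ and $T=8k+1$ for which $\mathrm{OPT}>0$ and

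$$\mathrm{OPT}_k\ge\Big(1+\frac1{228k}\Big)\mathrm{OPT}.$$

Let $N=4k$, $\theta=1/N$ and $S=T=\delta=2N+1$. For $i=1,\dots,N$, the demands and prices are as follows.

| Period | Demand | Price |
|---|---|---|
| $2i-1$ | $0$ with probability $\theta$; otherwise uniform on $\{2i,\,2i+1\}$ | $2-5\theta/4-\theta^2/4$ |
| $2i$ | $2i+1$ | $\theta/2$ |
| $2N+1$ | $0$ with probability $\theta$; otherwise $2N+1$ | $3/2-\theta$ |

One contract removes the whole load of a period. Reducing every positive entry of every plan to 1 increases neither the cost nor the number of revisions. We may therefore assume that decisions are binary, and then the budget never binds.

Let $P_i$ be the total price of periods $2i-1,\dots,T$, so that

$$P_i-P_{i+1}=2-3\theta/4-\theta^2/4\qquad(i\le N). \tag{4}$$

The *value* of a decision is the expected final peak plus the prices paid from the current period on, when all later decisions are optimal. Its *regret* is its value minus that of the better decision. Put

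$$w_i(y)=\theta y+(1-\theta)(2i-2)-\tfrac12,$$

and note that

$$y-w_i(y)=(1-\theta)(y-2i+2)+\tfrac12. \tag{5}$$

*Lemma 5:*

i) Let $1\le i\le N+1$, and let the running peak before period $2i-1$ be $y\le2i-1$. Covering that period has value $P_i+y$, and not covering it has value $P_i+w_i(y)$.

ii) Let $1\le i\le N$. In period $2i$, not covering has regret $\theta/2$ if the running peak is $2i$. Covering has regret $\theta/2$ if the running peak is $2i+1$.

*Proof:* We use backward induction. For $i=N+1$, covering has value $P_{N+1}+y$. Not covering has value $\theta y+(1-\theta)(2N+1)=P_{N+1}+w_{N+1}(y)$.

Suppose i) holds for $i+1$. By (5) and $\theta\le1/2$, the optimal value before period $2i+1$ is $P_{i+1}$ plus

$$y\ \ \text{if } y\le2i-1,\qquad 2i-\tfrac12\ \ \text{if } y=2i,\qquad 2i-\tfrac12+\theta\ \ \text{if } y=2i+1.$$

In period $2i$, covering costs $\theta/2$ and keeps the peak at $y$. Not covering sets the peak to $2i+1$. Comparing the two proves ii). It also shows that the optimal value before period $2i$ is $P_{i+1}$ plus

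$$y+\tfrac\theta2\ \ \text{if } y\le2i-1,\qquad 2i-\tfrac12+\tfrac\theta2\ \ \text{if } y=2i,\qquad 2i-\tfrac12+\theta\ \ \text{if } y=2i+1.$$

Hence, for $y\le 2i-1$, covering period $2i-1$ has value $P_i+y$. Not covering it has value

$$P_{i+1}+\theta\Big(y+\frac\theta2\Big)+(1-\theta)\Big(2i-\frac12+\frac{3\theta}4\Big)=P_{i+1}+w_i(y)+2-\frac{3\theta}4-\frac{\theta^2}4.$$

By (4), this equals $P_i+w_i(y)$. ∎

**Proof of Theorem 4.** Fix a policy $n$ with at most $k$ revisions, and let $R\ge0$ be the sum of the regrets of its decisions. Telescoping the optimality equations gives $\operatorname{cost}(n)-\mathrm{OPT}=\mathbb ER$.

Let $\mathcal E$ be the event that $X_{2i-1}\ne0$ for all $i\le N$. Since $N\ge4$,

$$\mathbb P(\mathcal E)=(1-1/N)^N\ge81/256.$$

On $\mathcal E$, define the *correct* decision for period $2i$ to be covering if $X_{2i-1}=2i$, and not covering if $X_{2i-1}=2i+1$. Let $M$ be the number of $i\le N$ for which the plan $p^{2i-1}$ has an incorrect entry for period $2i$. This plan is a function of $X_{[2i-2]}$. Given $\mathcal E$, the demand $X_{2i-1}$ is independent of $X_{[2i-2]}$ and uniform on its two nonzero values. Hence $\mathbb E[M\mid\mathcal E]=N/2$.

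We claim that

$$R\ge\frac\theta2(M-k)\quad\text{on }\mathcal E. \tag{6}$$

Suppose first that the policy covers some period $2i-1$ with $i\le N$, and take the least such $i$. The running peak before that period is at least $2i-2$. This is trivial for $i=1$, and otherwise it holds because period $2i-3$ was not covered. By Lemma 5 and (5), the decision has regret at least $1/2$. Since $\theta M\le1$, (6) follows.

Suppose instead that no such period is covered. Then the running peak before period $2i$ equals $X_{2i-1}$ for every $i\le N$. For at least $M-k$ of the indices counted by $M$, we have $p^{2i}=p^{2i-1}$, so the incorrect decision is carried out. By Lemma 5, each such decision has regret $\theta/2$. This proves (6).

Taking expectations,

$$\operatorname{cost}(n)-\mathrm{OPT}\ge\frac{81}{256}\cdot\frac\theta2\Big(\frac N2-k\Big)=\frac{81}{2048}.$$

Period 2 forces a positive cost, and executing no contracts shows that $\mathrm{OPT}\le2N+1\le9k$. The relative loss is therefore at least $9/(2048k)\ge1/(228k)$. ∎

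### C. Role of the Assumptions

Independence cannot be replaced by exchangeability when execution is costly. Let $X_1=\dots=X_T$ be a single Bernoulli($1/T$) variable. Take $\beta=\infty$, $S=T$ and the constant price $1/T^2$. A schedule either covers every period or has expected peak $1/T$, so $\mathrm{OPT}_0\ge1/T$. The policy that covers period 1, and covers the others only if $X_1=1$, costs at most $2/T^2$. The ratio is at least $T/2$.

The constant $4/3$ also does not follow from submodularity of the maximum alone, since it fails for a sum of peaks. Consider $m$ independent billing cycles of two periods each, with the peak of every cycle charged separately. In each cycle, the first load is Bernoulli($p$) and cannot be reduced, and the second load is 1. There are $(1-p)m$ free contracts, where $pm$ is an integer.

Every schedule leaves at least $pm$ second periods uncovered, and so costs at least $(2-p)pm$. A dynamic policy can cover the second period whenever the first load is zero and a contract remains. Its cost is $\mathbb E\max\{\mathrm{Bin}(m,p),\,pm\}=pm+O(\sqrt m)$. Letting $m\to\infty$ and then $p\to0$ shows that no factor below 2 is possible for this objective.

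## REFERENCES

[1] Baldick, R., S. Kolos, S. Tompaidis, 2006, Interruptible electricity contracts from an electricity retailer's point of view: valuation and optimal interruption, *Operations Research* 54(4), 627–642.

[2] Bradac, D., S. Singla, G. Zuzic, 2019, (Near) optimal adaptivity gaps for stochastic multi-value probing, arXiv:1902.01461.

[3] de la Peña, V. H., 1994, A bound on the moment generating function of a sum of dependent variables with an application to simple random sampling without replacement, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 30(2), 197–211.

[4] de la Peña, V. H., 1999, A general class of exponential inequalities for martingales and ratios, *Annals of Probability* 27(1), 537–564.

[5] Falk, M., 2019, *Multivariate Extreme Value Theory and D-Norms*, Springer.

[6] Fattahi, A., S. Dasu, R. Ahmadi, 2023, Peak-load energy management by direct load control contracts, *Management Science*, doi:10.1287/mnsc.2022.4493.

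[7] Goyal, V., G. Iyengar, Z. Qiu, 2013, Near-optimal execution policies for demand-response contracts in electricity markets, *52nd IEEE Conference on Decision and Control*.

[8] Gupta, A., V. Nagarajan, S. Singla, 2016, Algorithms and adaptivity gaps for stochastic probing, *27th ACM-SIAM Symposium on Discrete Algorithms*.

[9] Hitczenko, P., 1988, Comparison of moments for tangent sequences of random variables, *Probability Theory and Related Fields* 78, 223–230.

[10] Wang, C., A. S. Estes, J.-P. P. Richard, 2026, Balancing adaptability and predictability: K-revision multistage stochastic programming, arXiv:2601.12166.
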